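# The Cost and Precision of Contractive SparseMap in Doubling Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When distances between objects are expensive, similarity queries are often answered by embedding the objects in a vector space and filtering there. Hjaltason and Samet gave a variant of SparseMap that computes Bourgain's Lipschitz embedding exactly, and hence causes no false dismissals, but they did not bound its cost. We ask how many distances it evaluates, and how many false hits the embedding admits.

Consider $N$ objects of doubling dimension $D$ and spread $\Delta$, with $\lfloor\log N\rfloor$ reference sets of each size and the Chessboard metric in the embedding space. We show that a random object is embedded with at most $(CD)^D\log N\log(2\Delta)$ expected evaluations, where $C$ is an absolute constant. For fixed dimension and polynomial spread, this is a constant per coordinate. For a range query at a random data object, the expected number of candidates exceeds the expected number of answers by a factor that depends only on $D$. The superexponential dependence on $D$ is necessary. For $D\le\theta\log N/\log\log N$ and $\Delta\le N$, embedding all the objects takes at most $N^{1+\min(\theta,1)+o(1)}$ expected evaluations, and this is attained for infinitely many $N$.

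## 1 Introduction

In databases of proteins, images or shapes, the time to answer a query is often dominated by calls to the distance function $d$. A standard remedy is to represent each object by a vector, collect candidates by comparing vectors, and call $d$ only on the candidates. If the embedding is *contractive*, meaning that it never increases a distance, then no answer is lost. Contractiveness alone does not make the method efficient. The vector of the query object must also be cheap to compute, and the candidates must be few.

### 1.1 Lipschitz Embeddings and SparseMap

Let $S$ be a set of $N$ objects. The embedding of Bourgain [2], in the form given by Linial, London, and Rabinovich [11], uses $m$ random subsets of $S$ of each of the sizes $2,4,\ldots,2^{\lfloor\log N\rfloor}$. (Logarithms are to base 2.) These *reference sets* $A_1,\ldots,A_k$ are listed by increasing size, so $k=m\lfloor\log N\rfloor$. Typically $m=\lfloor\log N\rfloor$. The embedding is
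$$F(o)=(d(o,A_1),\ldots,d(o,A_k)),\qquad d(o,A)=\min_{y\in A}d(o,y).$$
It is contractive under the Chessboard ($L_\infty$) metric $d_M$. However, computing $F(q)$ directly requires the distance from $q$ to nearly every object.

SparseMap, due to Hristescu and Farach-Colton [7], uses the coordinates found so far to guess a fixed number of near objects in the next reference set. Hjaltason and Samet [6] observed that a wrong guess can destroy contractiveness. In their variant, which we call *contractive SparseMap*, the earlier coordinates supply lower bounds. Distances are evaluated in increasing order of these bounds until $d(o,A_i)$ is certain. The embedding thus serves as the only index for its own computation.

### 1.2 Cost and Precision

Does this save anything? We answer in terms of the doubling dimension $D$ and the spread $\Delta$, neither of which the algorithm knows. The query is chosen uniformly from an arbitrary finite metric space, and may be withheld from the database. For $m=\lfloor\log N\rfloor$ we prove the following.

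1. Computing $F(q)$ takes at most $(CD)^D\log N\log(2\Delta)$ expected evaluations. Finding the exact nearest neighbor takes at most $(CD)^D\log(2\Delta)$ more.
2. For each radius, the expected number of candidates of a range query is at most $(CD\log(2D))^D$ times the expected number of objects in the range, counting $q$ itself.
3. Both factors have the form $D^{(1+o(1))D}$, and this growth is necessary. As a result, for $\Delta\le N$ the worst-case cost of embedding the database reaches $N^{2-o(1)}$ precisely at dimension $(1+o(1))\log N/\log\log N$.

The upper bounds need only $O(D)$ sets of each size, that is, $O(D\log N)$ coordinates. We prove them for general $m$.

### 1.3 Related Work

We know of no earlier bound on the cost of contractive SparseMap. When $m$ is a sufficiently large multiple of $\log N$, the $O(\log N)$ distortion bound [2, 11] and a packing argument give item 2 with the factor $(C\log N)^D$. Our bound removes the dependence on $N$.

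Faragó, Linder, and Lugosi [4] proved that a pivot filter makes a constant average number of evaluations, assuming suitable pivots and a regular distribution. Clarkson [3] obtained bounds for exact search that depend on packing and spread, for queries distributed like the data. We borrow his query model. Har-Peled and Mendel [5] and Kerber and Nigmetov [9] treat approximate search in doubling spaces with algorithms designed for that purpose, whose dependence on $D$ is only exponential for fixed accuracy. Indyk and Naor [8] use the doubling property to control false hits under random projections of Euclidean data. Volnyansky and Pestov [12] show that pivot filters fail under concentration of measure in superlogarithmic dimension. Our lower bound concerns one particular embedding, but already holds in sublogarithmic dimension.

Our proof starts from Bourgain's observation that a random set may hit one ball and miss another. The use of the local growth of balls is familiar from Krauthgamer, Lee, Mendel, and Naor [10] and from Abraham, Bartal, and Neiman [1], who use it to construct other embeddings. The new step is a counting argument over all scales (Lemmas 3–5). It shows that only few objects can be separated from a given object by few sizes of reference set.

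### 1.4 Outline

Section 2 fixes the model. Section 3 counts the objects that the embedding fails to separate from a given object. Section 4 derives the upper bounds. Section 5 gives lower bounds concerning the dimension, the spread, and the choice of norm. Section 6 concludes.

## 2 Basic Properties

We first describe the data and the queries (Section 2.1). We then identify the distances that are evaluated (Section 2.2) and record three standard packing bounds (Section 2.3).

### 2.1 Data and Queries

Let $(X,d)$ be a finite metric space. Write $B(x,r)$ for the closed ball in $X$, and put $n_x(r)=|B(x,r)|$. Throughout, $D\ge1$ is an upper bound on the *doubling dimension*: every ball is covered by at most $2^D$ balls of half its radius. The *spread* $\Delta$ is the ratio of the largest to the smallest nonzero distance. The letter $C$ denotes an absolute constant, which may change between occurrences.

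The query $q$ is uniform in $X$. It is *internal* if the database is $S=X$, and *external* if $S=X\setminus\{q\}$. In both cases $N=|S|\ge2$, so $|X|\le2N$. Given $q$, the reference sets are independent, and each is uniform among the subsets of $S$ of its size. Expectations are over $q$ and the reference sets. Our upper bounds hold for both kinds of query. The expected cost of embedding the whole database is $N$ times that of an internal query.

A reference set of size $\rho N$ is said to have *density* $\rho$. It misses $\nu$ given objects of $S$ with probability at most $(1-\nu/N)^{\rho N}\le e^{-\rho\nu}$.

### 2.2 Distance Evaluations

To compute $d(q,A_i)$, contractive SparseMap sorts the objects $y\in A_i$ by the lower bound $\max_{l<i}|d(q,A_l)-d(y,A_l)|$, which is zero if $i=1$. It evaluates $d(q,y)$ in this order, and stops when the next bound exceeds the smallest distance found. The nearest object has a bound of at most $d(q,A_i)$. Hence $y\in A_i$ is evaluated exactly when
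$$|d(q,A_l)-d(y,A_l)|\le d(q,A_i)\quad\text{for all }l<i. \tag{1}$$
The *cost* is the number of evaluations, including repeated ones. Arithmetic on vectors is not counted.

Similarly, the filter and refine search of [6] for the nearest neighbor of $q$ in $X\setminus\{q\}$ evaluates only objects $y$ with $d_M(F(q),F(y))\le d(q,X\setminus\{q\})$. A range query of radius $r>0$ has the answer set $R_O=S\cap B(q,r)$ and the candidate set
$$R_E=\{y\in S:d_M(F(q),F(y))\le r\}\supseteq R_O .$$

### 2.3 Packing

A set is *$r$-separated* if its pairwise distances exceed $r$.

**Lemma 1** *Let $R\ge r>0$ and $x\in X$.*

(a) *An $r$-separated subset of $B(x,R)$ has at most $(4R/r)^D$ objects.*

(b) $\sum_{y\in B(x,R)}1/n_y(r)\le(8R/r)^D$.

(c) $\sum_{y\in X}n_y(R)\le(16R/r)^D\sum_{y\in X}n_y(r)$.

**Proof** Halving the radius $\lceil\log(2R/r)\rceil$ times covers $B(x,R)$ by at most $(4R/r)^D$ sets of diameter at most $r$. This gives (a).

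For (b), take a maximal $r/2$-separated set of centers in $B(x,R)$, and assign each object of the ball to a center within distance $r/2$. Each class has diameter at most $r$, so it contributes at most 1. Part (a) bounds the number of classes.

For (c), partition all of $X$ in this way, into classes of sizes $a_1,a_2,\ldots$. Call two classes, possibly equal, adjacent if their centers are within distance $2R$. Each is adjacent to at most $(16R/r)^D$ classes. The left side is at most the sum of $a_ia_j\le(a_i^2+a_j^2)/2$ over ordered adjacent pairs, and $\sum_i a_i^2\le\sum_y n_y(r)$. ■

## 3 Separating Objects with Reference Sets

In this section we fix a resolution $t>0$ and a number $M$ with
$$2\le M\le2^D,\qquad m\ge240MD, \tag{2}$$
and put $Q=D/\log M\ge1$. The main case is $M=2$, $Q=D$.

Section 3.1 gives a condition under which sets of one size tend to separate two objects by more than $t$. Section 3.2 divides the space around an object into shells. Section 3.3 finds many separating sizes for each object of a shell, and Section 3.4 sums over the objects. The result depends on a local radius, which is averaged in Section 3.5.

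### 3.1 Separating Levels

A *level* is a number $c=N/2^{j+1}$ with $j$ an integer. A reference set of size $2^j$ has level $N/2^{j+1}$, so sets of higher level come earlier. A level is *usable* if $2M<c\le N/4$. There are $m$ reference sets of every usable level.

A level $c$ *separates* $z$ and $o$ if there is a radius $a\ge0$, with $2a+t<d(z,o)$, such that one of the two objects has at least $c/(2M)$ objects within distance $a$, and the other has at most $c$ objects within distance $a+t$. Let $G(z,o,\varphi)$ be the number of usable levels $c\ge\varphi$ that separate $z$ and $o$, and put
$$\sigma_t(z,o,\varphi)=2^{-17D\,G(z,o,\varphi)} .$$
This quantity is deterministic and symmetric in $z$ and $o$.

**Lemma 2** *For any given $q$, the probability that $|d(z,A)-d(o,A)|\le t$ for every reference set $A$ of level at least $\varphi$ is at most $\sigma_t(z,o,\varphi)$.*

**Proof** Let the usable level $c$ separate $z$ and $o$. By symmetry, suppose that $V=B(z,a)$ has at least $c/(2M)$ objects and $Y=B(o,a+t)$ has at most $c$. These balls are disjoint. Since $c>2M$, we have $|V|\ge2$, so $|V\cap S|\ge c/(4M)$.

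A set $A$ of level $c$ has density $1/(2c)$. By the union bound, it misses $Y$ with probability at least $1/2$. Given this, it is uniform in $S\setminus Y$, and it hits $V$ with probability at least $1-e^{-1/(8M)}\ge1/(9M)$. If both events occur, then $d(z,A)\le a$ and $d(o,A)>a+t$. All $m$ sets of level $c$ therefore fail with probability at most $e^{-m/(18M)}\le2^{-17D}$. Different levels are independent. ■

### 3.2 Calm Radii

Fix $z\in X$. Call a radius $u$ *calm* if $n_z(u+2t)\le Mn_z(u)$. All sufficiently large radii are calm. Let $s(z)$ be the least $s\in\{2t,4t,8t,\ldots\}$ such that each of the intervals $[s,2s],[2s,4s],\ldots$ contains a calm radius.

Choose a calm $u_0\in[s(z),2s(z)]$. Given $u_i$, define
$$b_i=n_z(u_i),\qquad r_i=u_i+t,\qquad v_i=\min\{r:n_z(r)>Mb_i\}.$$
If there is no such $r$, put $v_i=\infty$ and stop. Otherwise choose a calm $u_{i+1}\in[4v_i,16v_i]$. This is possible because that interval contains one of the intervals above. By construction,
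$$v_i>u_i+2t\ge4t,\qquad v_{i+1}>4v_i,\qquad b_{i+1}>Mb_i\ge2b_i, \tag{3}$$
so the process stops. Also, at most $Mb_i$ objects are at distance less than $v_i$ from $z$. With $v_{-1}=0$, the *shells*
$$O_J=\{o\in X:v_{J-1}/2\le d(z,o)<v_J/2\},\qquad J=0,1,\ldots,$$
partition $X$.

Now fix $\varphi$ with $1\le\varphi\le n_z(t)$, and write $\mu_o(r)=\max\{n_o(r),\varphi\}$. This truncation will account for the fact that SparseMap can use only the earlier reference sets. For a fixed shell index $J$ and every $o\in X$, define
$$\alpha_i(o)=\mu_o(r_i)\quad(0\le i\le J),\qquad \beta_i(o)=\mu_o(v_i/8)\quad(0\le i<J).$$
Put $\beta_J(o)=Mb_J$ if $d(z,o)>2r_J$, and $\beta_J(o)=\alpha_J(o)$ otherwise. Finally, let
$$f_i(o)=\min\{1,\alpha_i(o)/\beta_i(o)\}.$$
For $i<J$, the factor $f_i(o)$ is small when the balls around $o$ grow over a range of radii in which those around $z$ do not. Such a mismatch produces separating levels.

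### 3.3 Counting Separating Levels

**Lemma 3** *Let $o\in O_J$ satisfy $n_o(t)\le n_z(t)$, and put $G=G(z,o,\mu_o(t))$. Then*
$$G\ge J-5\qquad\text{and}\qquad 2^{-G}\le2^{J+6}M^2\prod_{i=0}^Jf_i(o).$$

**Proof** For $1\le i\le J-5$, let $c_i$ be the level in $[Mb_i,2Mb_i)$. By (3), these levels are distinct. They satisfy $c_i\ge n_z(t)\ge\mu_o(t)$. They are usable, since $b_i>2$ and $c_i<2b_{i+1}\le b_J/8\le N/4$. Moreover,
$$d(z,o)\ge v_{J-1}/2\ge2v_i>2r_i+t.$$
If $n_o(r_i)\le c_i$, then $c_i$ separates with $a=u_i$, because $n_z(u_i)>c_i/(2M)$. Otherwise it separates with $a=r_i$, because calmness gives $n_z(r_i+t)\le Mb_i\le c_i$. This proves the first inequality.

For the second, we show that every level $c\in[\alpha_i(o),\beta_i(o))$ separates $z$ and $o$.

Suppose first that $i<J$. Since $c\ge\varphi$, we have $n_o(r_i)\le c<n_o(v_i/8)$, and in particular $r_i<v_i/8$. Both $a=u_i$ and $a=v_i/8$ therefore satisfy $2a+t<v_i/2\le d(z,o)$. If $c\le Mb_i$, take $a=u_i$. If $c>Mb_i$, take $a=v_i/8$ and use $n_z(v_i/8+t)\le Mb_i$.

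If $i=J$, the existence of $c$ forces $d(z,o)>2r_J$ and $c<Mb_J$. Then $a=u_J$ works.

The $J+1$ intervals are disjoint, since the $\alpha_i(o)$ are nondecreasing and $\beta_i(o)\le\alpha_{i+1}(o)$. They lie in $[\mu_o(t),2MN)$, and the $i$th contains at least $\log(1/f_i(o))-1$ levels. At most $2\log M+5$ levels in $[1,2MN)$ are unusable. Hence
$$G\ge\sum_{i=0}^J\log\frac1{f_i(o)}-(J+1)-2\log M-5. \qquad ■$$

### 3.4 Summing over the Objects

A shell can span arbitrarily many distance scales. The next lemma shows that, with the weights $f_i$, each index $i$ nevertheless costs only a factor of $2^{O(D)}$.

**Lemma 4** *Let $\Gamma_i=2^{14Di}(40s(z)/t)^D$. Then*
$$\sum_{o\in O_J}\frac1{\mu_o(t/2)}\prod_{i=0}^Jf_i(o)\le\Gamma_{J+1}.$$

**Proof** Put $\omega_i(o)=\mu_o(t/2)^{-1}\prod_{l<i}f_l(o)$. We prove by induction on $i\le J$ that
$$\sum_{o\in B(x,r_i)}\omega_i(o)\le\Gamma_i\quad\text{for all }x\in X. \tag{4}$$
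For $i=0$ this follows from Lemma 1(b), since $r_0\le\frac52s(z)$.

Assume (4) for $i$. Its left side is also at most $n_x(r_i)/\varphi$. Since $\Gamma_i\ge1$, it is at most $\Gamma_i\,n_x(r_i)/\alpha_i(x)$.

Given a set $Y\subseteq X$, repeatedly select a remaining object $x\in Y$ with the largest $f_i(x)$, and delete the remaining objects in $B(x,r_i)$. The selected objects form an $r_i$-separated set $P$. Each object $o$ deleted with $x$ has $f_i(o)\le f_i(x)$. Consequently,
$$\sum_{o\in Y}\omega_{i+1}(o)\le\Gamma_i\sum_{x\in P}\min\Big\{1,\frac{n_x(r_i)}{\beta_i(x)}\Big\}. \tag{5}$$
By Lemma 1(a), each object lies in at most $4^D$ of the balls $B(x,r_i)$ with $x\in P$. We bound the sum over $P$ by $2^{14D}$ for the sets $Y$ that we need.

Let $i<J$ and $Y=B(x_0,r_{i+1})$, and note that $r_{i+1}\le17v_i$. If $r_i\ge v_i/16$, then $|P|\le1088^D$. Otherwise $y\in B(x,r_i)$ implies $B(y,v_i/16)\subseteq B(x,v_i/8)$. Lemma 1(b) then gives
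$$\sum_{x\in P}\frac{n_x(r_i)}{n_x(v_i/8)}\le4^D\sum_{y\in B(x_0,18v_i)}\frac1{n_y(v_i/16)}\le9216^D\le 2^{14D}.$$
This completes the induction.

Finally, let $i=J$ and $Y=O_J$. At most $8^D$ members of $P$ lie in $B(z,2r_J)$. For every other member $x$, we have $\beta_J(x)=Mb_J$, and all of $B(x,r_J)$ is at distance less than $v_J$ from $z$. There are at most $Mb_J$ objects at such distances, so these members contribute at most $4^D$ together. The sum over $P$ is thus at most $8^D+4^D$, and (5) proves the lemma. ■

Combining the last two lemmas gives our main estimate.

**Lemma 5** *For every $z\in X$ and $1\le\varphi\le n_z(t)$,*
$$\sum_{o:\ n_o(t)\le n_z(t)}\frac{\sigma_t(z,o,\mu_o(t))}{\mu_o(t/2)}\le\Big(\frac{Cs(z)}t\Big)^D.$$
*In particular, taking $\varphi=n_z(t)$ and $\varphi=1$, respectively,*
$$\sum_{o:\ n_o(t)\le n_z(t)}\sigma_t(z,o,n_z(t))\le\Big(\frac{Cs(z)}t\Big)^Dn_z(t), \tag{6}$$
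$$\sum_{o:\ n_o(t)\le n_z(t)}\frac{\sigma_t(z,o,n_o(t))}{n_o(t/2)}\le\Big(\frac{Cs(z)}t\Big)^D. \tag{7}$$

**Proof** Since $17D\ge1+(14D+2)$, Lemma 3 shows that each term with $o\in O_J$ has
$$\sigma_t(z,o,\mu_o(t))\le2^{-(14D+2)(J-5)}\,2^{J+6}M^2\prod_{i=0}^Jf_i(o).$$
By Lemma 4, the shell $O_J$ contributes at most $2^{-J}\,2^{84D+16}M^2(40s(z)/t)^D$. Sum over $J$ and use $M\le2^D$. ■

### 3.5 Averaging the Calm Radius

The radius $s(z)$ is large only if the balls around $z$ grow exponentially over a long range. In a doubling space, few objects can have this property. Let $s^+(y)=\max_{z\in B(y,t)}s(z)$.

**Lemma 6** *We have*
$$\sum_y\Big(\frac{s^+(y)}t\Big)^D\le(CQ)^D|X|,\qquad
\sum_z\Big(\frac{s(z)}t\Big)^Dn_z(t)\le(CQ\log(2Q))^D\sum_zn_z(t).$$

**Proof** Either $s(z)=2t$, or $s(z)=4ht$ for some $h\in\{1,2,4,\ldots\}$. In the latter case $[2ht,4ht]$ contains no calm radius. Taking $h$ steps of length $2t$ gives
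$$n_z(4ht)\ge M^hn_z(2ht). \tag{8}$$
Hence $s^+(y)=4ht$ implies $n_y(5ht)\ge M^hn_y(ht)$. By Lemma 1(b),
$$\sum_y\frac{n_y(5ht)}{n_y(ht)}=\sum_x\sum_{y\in B(x,5ht)}\frac1{n_y(ht)}\le40^D|X|.$$
So at most $40^DM^{-h}|X|$ objects have $s^+(y)=4ht$, and the first sum is at most
$$\Big(2^D+160^D\sum_hh^DM^{-h}\Big)|X|.$$
Now $h^DM^{-h/2}=(h2^{-h/(2Q)})^D\le(2Q)^D$ and $\sum_hM^{-h/2}<3$. This proves the first bound.

For the second, put $\Sigma=\sum_zn_z(t)$ and $h_0=4Q\log(2Q)$. Objects with $s(z)\le4h_0t$ contribute at most $(4h_0)^D\Sigma$. By (8) and Lemma 1(c), objects with $s(z)=4ht$ contribute at most
$$(4h)^DM^{-h}(64h)^D\Sigma=\big(256h^22^{-h/(2Q)}\big)^DM^{-h/2}\,\Sigma .$$
For $h>h_0$ we have
$$h^22^{-h/(2Q)}=\big(h2^{-h/(8Q)}\big)^22^{-h/(4Q)}\le\frac{(8Q)^2}{2Q}=32Q.$$
Summing over these $h$ completes the proof. ■

## 4 Upper Bounds

We now bound the cost (Section 4.1) and the number of candidates (Section 4.2). Section 4.3 specializes both bounds to the usual value of $m$.

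### 4.1 Cost

**Theorem 1** *Suppose that $2\le M\le2^D$ and $m\ge240MD$, and let $Q=D/\log M$. For a random internal or external query $q$, contractive SparseMap computes $F(q)$ with at most*
$$(CQ)^D\,m\log(2\Delta)$$
*expected distance evaluations. The filter and refine search then finds the exact nearest neighbor with at most $(CQ)^D\log(2\Delta)$ further expected evaluations.*

**Proof** For $t>0$, define
$$Z(t)=\frac1{|X|}\sum_{q,y\in X}\frac{\sigma_t(q,y,n_q(t))}{n_q(t/2)}.$$
We first show that $Z(t)\le(CQ)^D$.

For the pairs with $n_q(t)<n_y(t)$, apply (7) with $z=y$, followed by the first bound of Lemma 6 (note that $s\le s^+$). For the other pairs, apply (6) with $z=q$. It then remains to bound
$$\sum_q\Big(\frac{s(q)}t\Big)^D\frac{n_q(t)}{n_q(t/2)}
=\sum_x\sum_{q\in B(x,t)}\frac{(s(q)/t)^D}{n_q(t/2)}
\le16^D\sum_x\Big(\frac{s^+(x)}t\Big)^D,$$
where we used Lemma 1(b). Lemma 6 applies again, and proves the claim about $Z(t)$.

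Let $\delta$ be the smallest nonzero distance, and let $T=\{2^i\delta:0\le i\le\lceil\log\Delta\rceil\}$. Fix $q$ and consider one reference set $A$, of density $\rho$. Let $\tau$ be the least $t\in T$ such that
$$t\ge d(q,A)\qquad\text{and}\qquad n_q(t)\ge1/\rho.$$
The largest member of $T$ satisfies both conditions. We claim that for $y\in X$, $t\in T$ and $\nu=n_q(t/2)$,
$$\Pr[y\in A,\ \tau=t]\le2\rho e^{-\rho\nu/2}. \tag{9}$$
If $\rho\nu\le1$, this follows from $\Pr[y\in A]\le\rho$. Otherwise $\nu>1$, so $t>\delta$, and the minimality of $\tau$ forces $A$ to miss $B(q,t/2)$. Thus $y$ lies outside this ball, and the other $\rho N-1\ge\rho N/2$ members of $A$ avoid at least $\nu-1$ objects of $S$. The probability is at most $\rho e^{-\rho(\nu-1)/2}$, which proves (9).

The event $\tau=t$ is possible only if $n_q(t)\ge1/\rho$. In that case all reference sets of level at least $n_q(t)$ precede $A$, whose level is $1/(2\rho)$, and they are independent of $A$. By (1) and Lemma 2, the probability that $\tau=t$ and that $y$ is evaluated for $A$ is at most
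$$2\rho e^{-\rho\nu/2}\,\sigma_t(q,y,n_q(t)).$$
Successive densities differ by a factor of 2, so
$$\sum_\rho2\rho e^{-\rho\nu/2}\le4\int_0^\infty e^{-u\nu/2}\,du=\frac8\nu.$$
Sum over $y$, over $t$, and over the $m$ sets of each density, and average over $q$. The expected cost is at most $8m\sum_{t\in T}Z(t)$. Since $|T|\le2\log(2\Delta)$, this proves the first assertion.

For the nearest neighbor search, let $t$ be the least member of $T$ that is at least $d(q,X\setminus\{q\})$. Then $n_q(t/2)=1$. By Lemma 2, each $y$ is evaluated with probability at most $\sigma_t(q,y,n_q(t))$. The expected cost is therefore at most $\sum_{t\in T}Z(t)$. ■

### 4.2 Precision

**Theorem 2** *Under the assumptions of Theorem 1, a range query of any fixed radius $r>0$ satisfies*
$$\mathbf E|R_E|\le(CQ\log(2Q))^D\;\mathbf E\,n_q(r).$$
*Here $n_q(r)$ equals $|R_O|$ for an internal query and $|R_O|+1$ for an external one.*

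**Proof** Take $t=r$. By Lemma 2, symmetry, and (6),
$$\mathbf E|R_E|\le\frac1{|X|}\sum_{q,y}\sigma_t\big(q,y,\max\{n_q(t),n_y(t)\}\big)
\le\frac2{|X|}\sum_z\Big(\frac{Cs(z)}t\Big)^Dn_z(t).$$
Now apply the second bound of Lemma 6. ■

The factor in Theorem 2 involves neither $N$ nor $\Delta$.

### 4.3 The Usual Number of Reference Sets

**Corollary 1** *If $m=\lfloor\log N\rfloor$, then the conclusions of Theorems 1 and 2 hold with $Q=D$, for every $D\ge1$.*

**Proof** If $m\ge480D$, take $M=2$. Otherwise $N<2^{480D+1}\le C^D$. The embedding never costs more than $2mN$ evaluations, and no query has more than $N$ candidates, so the bounds hold trivially. ■

## 5 Lower Bounds

All queries in this section are internal. Section 5.1 shows that the superexponential dependence on $D$ is necessary, and Section 5.2 does the same for the factor $\log\Delta$. Section 5.3 shows that Theorem 2 depends on the use of the Chessboard metric.

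### 5.1 Dimension

For positive integers $g,w,\ell$, put $W=2^w$. Let $U(g,w,\ell)$ consist of the $N=W^\ell$ strings of length $\ell$ over $W$ letters. Two distinct strings are at distance $2^{i/g}$, where $i$ is the last position at which they differ. This is an ultrametric of spread $2^{(\ell-1)/g}$.

Let $K_i(x)$ be the block of $W^i$ strings that agree with $x$ after position $i$. Every ball is such a block, and halving the radius lowers $i$ by at most $g$. We may therefore take $D=gw$.

In this space the distance to a random set is almost determined by the size of the set, so the coordinates reveal little about the object.

**Theorem 3** *Let $g\ge2$, $W\ge(16k)^2$, and $H=\min\{\ell,\lfloor g\log g\rfloor\}$. On $U(g,w,\ell)$, contractive SparseMap makes at least $mW^{H-1}$ expected evaluations per object. A range query of radius $2^{1/g}$ has $\mathbf E|R_E|\ge\frac34W^{H-1}|R_O|$.*

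**Proof** For a reference set $A$ of density $\rho$, let $j\ge0$ be the integer with $W^{-1/2}\le\rho W^j<W^{1/2}$. Let $h(x)$ be the least $i$ such that $K_i(x)$ meets $A$. Then $d(x,A)=2^{h(x)/g}$ if $h(x)\ge1$, and $d(x,A)=0$ otherwise. We have
$$\Pr[h(x)<j]\le\rho W^{j-1}\le W^{-1/2},\qquad
\Pr[h(x)>j+1]\le e^{-\rho W^{j+1}}\le W^{-1/2}.$$

Fix $q$ and $y\in K_H(q)$. With probability at least $1-4kW^{-1/2}\ge3/4$, every reference set has $h(q),h(y)\in\{j,j+1\}$ for its own value of $j$. Assume that this happens.

If $h(q)\ne h(y)$ for some set, then $K_j(q)\ne K_j(y)$, so $j<H$. When $j=0$, the two coordinates differ by $2^{1/g}$. When $j\ge1$, they differ by
$$2^{(j+1)/g}(1-2^{-1/g})\le2^{H/g}\,\frac{\ln2}g<1. \tag{10}$$
Thus $y$ is a candidate at radius $2^{1/g}$. There are $W^H$ choices of $y$, while $|R_O|=W$. This proves the second assertion.

For the first, consider the $m$ sets $A$ whose density satisfies $W^{-1/2}/2\le\rho<W^{-1/2}$. Every set that precedes such an $A$ has $j\ge1$. For $y\in K_H(q)\setminus\{q\}$, the lower bound used for $A$ is therefore less than 1 with probability at least $3/4$, by (10). Independently, $y\in A$ and $q\notin A$ with probability at least $\rho(1-\rho)\ge\rho/2$. In that case $d(q,A)>1$, and $y$ is evaluated by (1). Since $W^{1/2}\ge16$, the expected cost is at least
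$$m\,(W^H-1)\cdot\frac34\cdot\frac{W^{-1/2}}4\ge mW^{H-1}. \qquad ■$$

This matches Theorem 1 up to the value of $C$ when $m$ is large compared with $D$. Given $g\ge2$, put $\ell=\lceil g\log g\rceil$ and $w=\lceil4\log m\rceil+8$, with $m$ large enough that $m\ge(240D)^2$. Then $k=m\ell w\le m^2$, so Theorem 3 applies and gives a cost of at least $mg^D/W^2\ge m(g/2)^D$. Theorem 1, with $M=\sqrt m$, $Q\le10g$ and $\Delta\le g$, gives at most $m(Cg)^D$.

For the usual value of $m$, the two theorems determine the exponent of the cost.

**Corollary 2** *Fix $\theta>0$ and let $m=\lfloor\log N\rfloor$. On spaces of $N$ objects with doubling dimension at most $\theta\log N/\log\log N$ and spread at most $N$, contractive SparseMap embeds all objects with at most*
$$N^{1+\min(\theta,1)+o(1)}$$
*expected evaluations. At every radius, $\mathbf E|R_E|/\mathbf E|R_O|\le N^{\min(\theta,1)+o(1)}$. Both exponents are attained for infinitely many $N$.*

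**Proof** For $D=\theta\log N/\log\log N$, both $(CD)^D$ and $(CD\log(2D))^D$ equal $N^{\theta+o(1)}$. The upper bounds follow from Corollary 1 and the trivial bounds in its proof.

For the lower bounds, let $\ell\to\infty$, and put $w=\lceil5\log\ell\rceil$ and $g=\lfloor\theta\ell/\log(\ell w)\rfloor$. Since $\log N=\ell w$, the space $U(g,w,\ell)$ meets the conditions on dimension and spread. Also $k=(\ell w)^2$, so $W\ge\ell^5\ge(16k)^2$ for large $\ell$. Finally, $g\log g=(\theta+o(1))\ell$, which gives $W^{H-1}=N^{\min(\theta,1)+o(1)}$. Theorem 3 completes the proof. ■

### 5.2 Spread

The factor $\log\Delta$ is forced by the demand for exact coordinates, whatever algorithm is used. The proof uses the familiar device of hiding one slightly closer object among many equidistant ones (compare [5]).

**Theorem 4** *Let $N\ge8$, and let $h$ be an integer with $\log N\le h\le N/2$. There is a space of $N$ objects, with doubling dimension at most 2 and spread $\Delta=2^hN$, with the following property. Any algorithm that accesses $d$ only through evaluations, and always computes $F$ correctly on spaces of dimension at most 2, makes at least $N\log\Delta/22$ expected evaluations to embed this space.*

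**Proof** Take a core consisting of the integers $1,\ldots,N-h$ on the line, and add objects $o_1,\ldots,o_h$. Place $o_i$ at distance $2^iN$ from every core object and from every $o_l$ with $l<i$. This is a metric. It remains one if a single distance from an $o_i$ to a core object is lowered by $1/2$.

In all these spaces, three balls of half the radius cover any ball. Indeed, a ball of radius less than $2N-1/2$ is a single object or an interval of the core. For a larger ball, one half-radius ball around a core object covers all but at most two of its members.

Let $A$ be a reference set of density $\rho\in(1/4,1/2]$. If $o_i\notin A$ and $y\in A$ is in the core, the algorithm must evaluate $d(o_i,y)$. Otherwise, lowering that distance would change $d(o_i,A)$ unnoticed. The expected number of such pairs is at least $h(N-h)\rho(1-\rho)\ge hN/11$, and $\log\Delta\le2h$. ■

Each $o_i$ alone costs $\Omega(N)$ expected evaluations. Thus the averaging over queries in Theorem 1 is also necessary.

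### 5.3 Other Minkowski Metrics

Hjaltason and Samet [6] note that $F$ is also contractive under the $L_p$ metric divided by $k^{1/p}$, and that $p=\infty$ prunes best. The advantage is unbounded, even in dimension 1.

**Theorem 5** *Let $1\le p<\infty$ and let $m$ be arbitrary. On $U(1,1,\ell)$, with candidates defined by the normalized $L_p$ metric, some radius has $\mathbf E|R_E|\ge\frac12(\frac1{16}\log N)^{1/p}|R_O|$.*

**Proof** Here $N=2^\ell$, which is also the diameter. For a set $A$ of size $2^j$ and density $\rho$,
$$\mathbf E\,d(x,A)\le\sum_{i\ge1}2^ie^{-\rho2^{i-1}}\le\frac4\rho=\frac{4N}{2^j}.$$
Hence $\mathbf E|d(q,A)-d(y,A)|^p\le8N^p/2^j$. Averaging over the $k=m\ell$ sets shows that the $p$th power of the embedded distance has expectation at most $8N^p/\ell$. By Markov's inequality, each object is a candidate at radius $r=N(16/\ell)^{1/p}$ with probability at least $1/2$. A ball of radius $r\ge1$ has at most $r$ objects. ■

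## 6 Concluding Remarks

We have determined how the doubling dimension governs the cost of contractive SparseMap and the quality of the resulting filter. For random queries and the usual reference sets, the conclusions are as follows.

1. For fixed dimension and polynomial spread, exact coordinates cost a constant number of evaluations each on average. This is the same order as in the original SparseMap, which is not contractive.
2. Under the Chessboard metric, the ratio of expected candidates to expected answers (counting the query) is bounded in terms of the dimension alone. This fails under every normalized $L_p$ metric with finite $p$.
3. The dimension enters as $D^{(1+o(1))D}$. At dimension about $\log N/\log\log N$, the savings over evaluating all pairs can fall to a factor of $N^{o(1)}$.

Our constants are large, so the bounds describe growth rates and should not be read as practical estimates. We have also counted only distance evaluations, and not the work of ordering the lower bounds. Two questions remain. The first is whether the factor $\log(2Q)$ in Theorem 2 can be removed. The second is whether the original SparseMap computes most coordinates correctly in low dimension. Our argument does not apply to it, since one wrong coordinate can invalidate the lower bounds used for later ones.
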